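# EULER DISCRETIZATION ERROR IN COERCIVE OPTIMAL CONTROL BY COMPARISON OF COSTS

Claude

*Autonomous unpublished manuscript*

**Abstract**

Two comparisons of cost values are used to prove the maximum norm estimate of Hager and Dontchev for Euler's method in a nonlinear control problem with convex control constraints. As in their proof, the data are $C^2$, a discrete coercivity condition holds, and the optimal control is Riemann integrable and satisfies the minimum principle at the mesh points.

## 1. Introduction.

This paper gives an elementary proof of the error estimate of Hager and Dontchev [10, Theorem 2], including the existence of a discrete local minimizer. Their proof applies a sensitivity theorem for generalized equations to the discrete optimality system. It requires the solvability and Lipschitz stability of an auxiliary quadratic program, adapted from Hager [9], and it defers local minimality to a separate argument; see [6] for the full theory. Dontchev and Hager [7] extend this approach to state constraints, and Dontchev, Hager, and Veliov [8] extend it to Runge–Kutta schemes. Cibulka, Dontchev, and Kruger [5] derive an Euler estimate from strong metric subregularity of the optimality system, a property that must itself be verified and that does not by itself supply a discrete solution. Closer in method to the present paper are Arada, Casas, and Tröltzsch [2] and Casas and Tröltzsch [3] on elliptic problems, and Choi and Choi [4], who obtain $L^2$ estimates for Galerkin approximations of ordinary differential equations. From this line of work we borrow the minimization of the reduced cost over a small ball, its strong convexity there, and the plan of proving an integral estimate before a uniform one. Alt, Felgenhauer, and Seydenschwanz [1] deduce Euler estimates from growth of the cost when the control appears linearly.

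Our simplification is to obtain both the integral and the uniform estimate from one inequality between cost values. We replace some components of a discrete minimizer by values of the exact control and observe that the cost cannot decrease. Replacing all components bounds the mean error. Replacing one component, a discrete needle variation, then bounds the error in that component. The inequality itself comes from Gronwall's lemma and one second-order expansion, of the kind already needed to check local minimality. The proof uses no fixed point or implicit function theorem, no auxiliary quadratic program, no discrete minimum principle, and no pointwise coercivity condition. As in [10], the error is measured by the averaged modulus of Sendov and Popov [11].

## 2. Abstract result.

We first isolate the comparison argument. Let $N$ be a natural number and put $h=1/N$. For a sequence $v=(v_0,\dots,v_{N-1})$ of vectors, set

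$$
\|v\|_1=h\sum_{i=0}^{N-1}|v_i|,\qquad \|v\|_2^2=h\sum_{i=0}^{N-1}|v_i|^2,\qquad \|v\|_\infty=\max_{0\le i<N}|v_i|,
$$

so that $\|v\|_1\le\|v\|_2\le\|v\|_\infty$. Let $K=K_0\times\dots\times K_{N-1}$ be a product of subsets of $R^m$, and fix $\bar u\in K$. We call $w$ a *reset* of $u\in K$ if $w_i\in\{u_i,\bar u_i\}$ for each $i$. Every reset lies in $K$.

THEOREM 1. *Let $J:K\to R$, and let $\beta,\gamma,\varepsilon$ be positive numbers such that*

$$
J(u)-J(w)\ \ge\ \beta\Big(\|u-w\|_2^2-\gamma\,(\varepsilon+\|w-\bar u\|_1)\,\|u-w\|_1\Big) \tag{1}
$$

*whenever $u\in K$ and $w$ is a reset of $u$. Then every minimizer $u$ of $J$ over $K$ satisfies*

$$
\|u-\bar u\|_\infty\le\gamma(1+\gamma)\,\varepsilon .
$$

*Proof.* For a minimizer $u$ and any reset $w$, the left side of (1) is nonpositive, so

$$
\|u-w\|_2^2\ \le\ \gamma\,(\varepsilon+\|w-\bar u\|_1)\,\|u-w\|_1. \tag{2}
$$

Reset every component. Then $w=\bar u$, and (2) together with $\|\cdot\|_1\le\|\cdot\|_2$ gives $\|u-\bar u\|_1\le\gamma\varepsilon$. Now reset component $i$ alone. Then $\|w-\bar u\|_1\le\|u-\bar u\|_1\le\gamma\varepsilon$, and (2) gives

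$$
h|u_i-\bar u_i|^2\ \le\ \gamma(1+\gamma)\,\varepsilon\,h|u_i-\bar u_i|. \qquad\blacksquare
$$

## 3. Euler's method.

Let $I=[0,1]$, let $U\subset R^m$ be nonempty, closed, and convex, and let $f:R^{n+m}\to R^n$, $g:R^{n+m}\to R$, and $a\in R^n$ be given. The control problem is

$$
\begin{aligned}
&\text{minimize } \int_I g(x(t),u(t))\,dt\\
&\text{subject to } \dot x(t)=f(x(t),u(t)),\ \ u(t)\in U\ \text{ a.e.},\quad x(0)=a,\quad x\in W^{1,\infty},\ \ u\in L^\infty .
\end{aligned}\tag{3}
$$

The standing assumptions are those of [10]. Problem (3) has a solution $(x^*,u^*)$ whose control is Riemann integrable, hence bounded. The functions $f$ and $g$ are $C^2$ on a closed set $\Delta$. The set $\Gamma=\{(x^*(t),u^*(t)):t\in I\}$ lies in $\Delta$, at distance at least $\delta>0$ from its boundary. The symbol $\dot x^*(t)$ stands for $f(x^*(t),u^*(t))$ at every $t$.

Put $H(x,u,\lambda)=g(x,u)+\lambda^Tf(x,u)$, and define $\lambda^*$ by

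$$
\dot\lambda^*=-\nabla_xH(x^*,u^*,\lambda^*)\ \text{ a.e.},\qquad \lambda^*(1)=0 .
$$

Both $x^*$ and $\lambda^*$ are Lipschitz continuous. With $t_i=ih$, Euler's method leads to the problem

$$
\begin{aligned}
&\text{minimize } h\sum_{i=0}^{N-1}g(x_i,u_i)\\
&\text{subject to } x_{i+1}=x_i+hf(x_i,u_i),\ \ u_i\in U,\quad 0\le i<N,\qquad x_0=a,
\end{aligned}\tag{4}
$$

whose adjoint recursion is

$$
\lambda_i=\lambda_{i+1}+h\nabla_xH(x_i,u_i,\lambda_{i+1}),\quad 0\le i<N,\qquad\lambda_N=0. \tag{5}
$$

Write $\bar u_i=u^*(t_i)$. Since the error is measured against these point values, the control constraint and the minimum principle for (3) are understood to hold at the mesh points:

$$
\bar u_i\in U,\qquad \nabla_uH(x^*(t_i),\bar u_i,\lambda^*(t_i))^T(v-\bar u_i)\ge0\quad\text{for all }v\in U,\ \ 0\le i<N. \tag{6}
$$

The proof in [10] also uses (6), in the form $y_p\in F_p(z_p)$. Remark 1 below shows that the conclusion of the theorem cannot hold without it.

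Let $A_i,B_i,Q_i,S_i,R_i$ be the values of $f_x,f_u,H_{xx},H_{xu},H_{uu}$ at $(x^*(t_i),\bar u_i,\lambda^*(t_i))$. They are bounded uniformly in $i$ and $N$. Define

$$
\mathcal B(z,v)=h\sum_{i=0}^{N-1}\big(z_i^TQ_iz_i+2z_i^TS_iv_i+v_i^TR_iv_i\big).
$$

The coercivity assumption, condition (9) of [10], is that for some $\alpha>0$ independent of $N$,

$$
\mathcal B(z,v)\ge\alpha\|v\|_2^2 \tag{7}
$$

whenever each $v_i$ lies in $U-U$ and

$$
z_{i+1}=z_i+hA_iz_i+hB_iv_i,\quad 0\le i<N,\qquad z_0=0. \tag{8}
$$

Finally, the averaged modulus of smoothness is

$$
\tau(u^*;h)=\int_I\omega(s,h)\,ds,\qquad \omega(s,h)=\sup\big\{|u^*(t)-u^*(t')|:\ t,t'\in I\cap[s-\tfrac h2,s+\tfrac h2]\big\}.
$$

It tends to $0$ with $h$ because $u^*$ is Riemann integrable, and it is $O(h)$ if $u^*$ has bounded variation [11, pp. 8–11].

THEOREM 2 (Hager and Dontchev). *Under the standing assumptions, suppose that* (6) *and* (7) *hold for all large $N$. Then there is a constant $c$ such that, for all large $N$, problem* (4) *has a local minimizer $(x^h,u^h)$, with adjoint $\lambda^h$ given by* (5)*, for which each of*

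$$
\max_{0\le i<N}|u^*(t_i)-u_i^h|,\qquad \max_{0\le i\le N}|x^*(t_i)-x_i^h|,
$$

$$
\max_{0\le i\le N}|\lambda^*(t_i)-\lambda_i^h|,\qquad \max_{0\le i<N}\Big|\dot x^*(t_i)-\frac{x_{i+1}^h-x_i^h}{h}\Big|
$$

*is at most $c\,(h+\tau(u^*;h))$.*

In particular, all four errors are $O(h)$ for a control of bounded variation.

*Proof.* We verify (1) for the discrete cost, with

$$
\varepsilon=h+\tau(u^*;h),\qquad K_i=\{v\in U:\ |v-\bar u_i|\le\rho\},
$$

where $\rho>0$ is chosen below. The letter $c$ denotes constants that do not depend on $N$, $\rho$, $i$, or the discrete controls.

Multiply $f$ and $g$ by a smooth function that has compact support in the interior of $\Delta$ and equals $1$ within distance $\delta/2$ of $\Gamma$. This affects neither the equations for $x^*$ and $\lambda^*$ nor (6) and (7). Until the last paragraph of the proof, we may therefore take $f$ and $g$ to be $C^2$ on $R^{n+m}$ with compact support. Then $f$ is Lipschitz, and for all $x,u,\lambda$, and $t$,

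$$
|\nabla H(x,u,\lambda)-\nabla H(x^*(t),u^*(t),\lambda^*(t))|\le c\big(|x-x^*(t)|+|u-u^*(t)|+|\lambda-\lambda^*(t)|\big), \tag{9}
$$

as one sees by changing first $\lambda$ and then $(x,u)$. For any control sequence $w$, let $x(w)$, $\lambda(w)$, and $J(w)$ be the state, adjoint, and cost given by (4) and (5). We use Gronwall's lemma, forward or backward in $i$, in the following form: if $r_i\ge0$, then

$$
\phi_0=0,\quad|\phi_{i+1}|\le(1+ch)|\phi_i|+r_i\ \ (0\le i<N)\quad\Longrightarrow\quad\max_{0\le i\le N}|\phi_i|\le e^c\sum_{i=0}^{N-1}r_i. \tag{10}
$$

*State and adjoint errors.* Given $w$, put $e_i=x_i(w)-x^*(t_i)$, $\mu_i=\lambda_i(w)-\lambda^*(t_i)$, and

$$
d_i=\int_{t_i}^{t_{i+1}}\big(h+|w_i-u^*(t)|\big)\,dt .
$$

For $t\in[t_i,t_{i+1}]$ we have $|\bar u_i-u^*(t)|\le\omega(s,h)$ with $s=(t_i+t)/2$. Since $dt=2\,ds$, it follows that $\sum d_i\le2\varepsilon+\|w-\bar u\|_1$. Integrate the equations for $x^*$ and $\lambda^*$ over $[t_i,t_{i+1}]$ and subtract them from the discrete recursions. By (9) and the Lipschitz continuity of $f$, $x^*$, and $\lambda^*$,

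$$
|e_{i+1}|\le(1+ch)|e_i|+cd_i,\qquad|\mu_i|\le(1+ch)|\mu_{i+1}|+c\,(h|e_i|+d_i).
$$

Applying (10) to $e$ and then to $\mu$, we obtain

$$
\max_{0\le i\le N}\big(|x_i(w)-x^*(t_i)|+|\lambda_i(w)-\lambda^*(t_i)|\big)\le c\,(\varepsilon+\|w-\bar u\|_1). \tag{11}
$$

Because $\lambda^*$ is Lipschitz and $h\le\varepsilon$, a bound of the same form holds for $|\lambda_{i+1}(w)-\lambda^*(t_i)|$.

*Expansion of the cost.* Given two control sequences $u$ and $w$, write

$$
x=x(w),\quad\lambda=\lambda(w),\quad v=u-w,\quad y=x(u)-x(w),\quad H_i=H(\cdot,\cdot,\lambda_{i+1}),
$$

and let $z$ solve (8). By (10),

$$
\|y\|_\infty+\|z\|_\infty\le c\|v\|_2. \tag{12}
$$

The state and adjoint recursions give

$$
h\lambda_{i+1}^T\big(f(x_i+y_i,u_i)-f(x_i,w_i)\big)=\lambda_{i+1}^Ty_{i+1}-\lambda_i^Ty_i+h\nabla_xH_i(x_i,w_i)^Ty_i .
$$

Sum over $i$, using $y_0=0$, $\lambda_N=0$, and $g=H_i-\lambda_{i+1}^Tf$. The result is the classical increment formula

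$$
J(u)-J(w)=h\sum_{i=0}^{N-1}\big[H_i(x_i+y_i,u_i)-H_i(x_i,w_i)-\nabla_xH_i(x_i,w_i)^Ty_i\big]. \tag{13}
$$

Now let $u,w\in K$. By (11), the segment from $(x_i,w_i)$ to $(x_i+y_i,u_i)$ lies within $c(\rho+\varepsilon)$ of $(x^*(t_i),\bar u_i)$, and $|\lambda_{i+1}-\lambda^*(t_i)|\le c(\rho+\varepsilon)$. The first and second derivatives of $f$ and $g$ are bounded and uniformly continuous. On this segment, therefore, the Jacobian of $f$ and the Hessian of $H_i$ differ in norm from

$$
\begin{bmatrix}A_i&B_i\end{bmatrix}\qquad\text{and}\qquad\begin{bmatrix}Q_i&S_i\\S_i^T&R_i\end{bmatrix}
$$

by at most a number $\eta$ that depends only on $\rho+\varepsilon$ and tends to $0$ with it. Taylor's theorem in (13), together with (12), yields

$$
J(u)-J(w)\ge h\sum_{i=0}^{N-1}\nabla_uH_i(x_i,w_i)^Tv_i+\tfrac12\mathcal B(y,v)-c\eta\|v\|_2^2 .
$$

In the state recursion, the bound on the Jacobian gives

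$$
|y_{i+1}-y_i-hA_iy_i-hB_iv_i|\le h\eta\,(|y_i|+|v_i|),
$$

so $\|y-z\|_\infty\le c\eta\|v\|_2$ by (8), (10), and (12). Since $v_i\in U-U$, it follows from (7) and (12) that

$$
\mathcal B(y,v)=\mathcal B(z,v)+h\sum_{i=0}^{N-1}(y_i-z_i)^T\big(Q_i(y_i+z_i)+2S_iv_i\big)\ge(\alpha-c\eta)\|v\|_2^2 .
$$

We can thus fix $\rho>0$, independent of $N$, so small that whenever $N$ is large enough to make $\varepsilon\le\rho$,

$$
J(u)-J(w)\ge h\sum_{i=0}^{N-1}\nabla_uH_i(x_i,w_i)^Tv_i+\frac\alpha4\|v\|_2^2\qquad\text{for all }u,w\in K. \tag{14}
$$

*Comparison.* Let $w$ be a reset of $u\in K$. If $v_i\ne0$, then $w_i=\bar u_i$ and $v_i=u_i-\bar u_i$ with $u_i\in U$. Hence (6), (9), and (11) give, for every $i$,

$$
\nabla_uH_i(x_i,w_i)^Tv_i\ge-c\,(\varepsilon+\|w-\bar u\|_1)\,|v_i| .
$$

Inserting this in (14) proves (1), with $\beta=\alpha/4$ and with $\gamma$ independent of $N$.

The continuous function $J$ has a minimizer $u^h$ on the nonempty compact set $K$. Put $x^h=x(u^h)$ and $\lambda^h=\lambda(u^h)$. Theorem 1 gives $\|u^h-\bar u\|_\infty\le c\varepsilon$, which is the first estimate. The second and third follow from (11). The fourth holds because $f$ is Lipschitz and

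$$
\dot x^*(t_i)-\frac{x_{i+1}^h-x_i^h}{h}=f(x^*(t_i),\bar u_i)-f(x_i^h,u_i^h).
$$

For large $N$, these estimates place each $(x_i^h,u_i^h)$ at distance less than $\min\{\rho,\delta/2\}$ from $(x^*(t_i),\bar u_i)$. The cutoff equals $1$ near these points, so $(x^h,u^h,\lambda^h)$ satisfies the original recursions. Moreover, any pair $(x,u)$ that is feasible for the original problem (4) and sufficiently near $(x^h,u^h)$ has $u\in K$, $x=x(u)$, and cost $J(u)\ge J(u^h)$. Thus $(x^h,u^h)$ is a local minimizer of (4). $\blacksquare$

*Remark 1.* Condition (6) excludes no case in which the conclusion of Theorem 2 is true. Indeed, suppose that local minimizers satisfying the estimates exist. By (12) and (13), the gradient of $J$ with respect to $w_i$ is $h\nabla_uH_i(x_i,w_i)$. For large $N$, local minimality therefore gives

$$
u_i^h\in U,\qquad\nabla_uH(x_i^h,u_i^h,\lambda_{i+1}^h)^T(v-u_i^h)\ge0\quad\text{for all }v\in U .
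$$

A rational $t\in[0,1)$ is a mesh point for infinitely many $N$, and passing to the limit along them gives (6) at $t$.

When $u^*$ is right continuous, (6) follows from the usual almost everywhere minimum principle. Its role is to rule out arbitrary changes of $u^*$ on a null set. For example, take $f=u$, $g=u^2$, and $U=R$. The only discrete local minimizer has $u^h=0$, so changing the optimal control $u^*=0$ at $t=0$ alone would destroy the first estimate.

*Remark 2.* The theorem in [10] also assumes that $v^TR_iv\ge\alpha|v|^2$ for $v\in U-U$. This was not used above. The omission shortens the proof but adds no generality: testing (7) with a control supported at one index gives the same inequality with $\alpha-ch$ in place of $\alpha$.

## REFERENCES

[1] W. Alt, U. Felgenhauer, and M. Seydenschwanz, *Euler discretization for a class of nonlinear optimal control problems with control appearing linearly*, Comput. Optim. Appl., 69 (2018), pp. 825–856.

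[2] N. Arada, E. Casas, and F. Tröltzsch, *Error estimates for the numerical approximation of a semilinear elliptic control problem*, Comput. Optim. Appl., 23 (2002), pp. 201–229.

[3] E. Casas and F. Tröltzsch, *Error estimates for the finite-element approximation of a semilinear elliptic control problem*, Control Cybernet., 31 (2002), pp. 695–712.

[4] W. Choi and Y.-P. Choi, *A sharp error analysis for the discontinuous Galerkin method of optimal control problems*, arXiv:1905.12816.

[5] R. Cibulka, A. L. Dontchev, and A. Y. Kruger, *Strong metric subregularity of mappings in variational analysis and optimization*, arXiv:1701.02078.

[6] A. L. Dontchev and W. W. Hager, *Lipschitzian stability in nonlinear control and optimization*, SIAM J. Control Optim., 31 (1993), pp. 569–603.

[7] A. L. Dontchev and W. W. Hager, *The Euler approximation in state constrained optimal control*, Math. Comp., 70 (2001), pp. 173–203.

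[8] A. L. Dontchev, W. W. Hager, and V. M. Veliov, *Second-order Runge–Kutta approximations in control constrained optimal control*, SIAM J. Numer. Anal., 38 (2000), pp. 202–226.

[9] W. W. Hager, *Multiplier methods for nonlinear optimal control*, SIAM J. Numer. Anal., 27 (1990), pp. 1061–1080.

[10] W. W. Hager and A. L. Dontchev, *Discretization error in optimal control*.

[11] Bl. Sendov and V. A. Popov, *The averaged moduli of smoothness*, J. Wiley & Sons, New York, 1988.
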